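# Retrieval transition in the directed polymer memory model at roughness exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional directed polymer attracted, by a Gaussian well of strength $u$, to one quenched trajectory. The trajectory is a fractional Brownian motion with Hurst exponent $1/2\le H<1$. At every fixed temperature $T\ge0$ we prove that arbitrarily weak attraction binds the polymer if and only if $H\le 2/3$. At $H=2/3$ the binding free energy $f$ has the essential singularity $\log(1/f)\asymp u^{-1/7}$ as $u\to0$. For $H>2/3$ there is a positive threshold, of order $(H-2/3)^7$ as $H\downarrow2/3$. For $T>0$ the mean square retrieval error is infinite below the threshold and finite above it, whereas the annealed model has no threshold.

## I. Introduction

In one transverse dimension a directed polymer is normally captured by an attractive line, however weak the attraction. This remains true when the line is a quenched random walk [2,3]. Dotsenko [1] proposed to regard such a system as a memory, in which the polymer retrieves a stored trajectory. For a Brownian trajectory his replica calculation gives a retrieval quality that varies smoothly with the coupling, with no threshold. Here we ask how this depends on the roughness of what is stored, and we show that the model has a true retrieval transition.

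Let the stored trajectory $Y$ be a fractional Brownian motion with $Y_0=0$ and $\mathbb E(Y_s-Y_{s'})^2=|s-s'|^{2H}$, where $1/2\le H<1$. Write $p_a$ for the centred Gaussian density of variance $a$. The energy of a string $\phi$ on $[0,t]$ is $\mathcal E(\phi)-uL(\phi)$, where $u>0$ and

$$\mathcal E(\phi)=\frac12\int_0^t\dot\phi_s^2\,ds,\qquad L(\phi)=\int_0^tp_1(\phi_s-Y_s)\,ds. \tag{1}$$

This is the Hamiltonian of [1], with the range of the well and the amplitude of $Y$ scaled to one. We leave the right ends of both strings free.

Let $B$ be an independent Brownian motion with variance $T$ per unit time. Put

$$F_t(x)=T\log E_B\,e^{uL(x+B)/T},\qquad f=\lim_{t\to\infty}\frac{F_t(0)}t. \tag{2}$$

At $T=0$, put $F_t(x)=\sup_{\phi_0=x}[uL(\phi)-\mathcal E(\phi)]$. We show in Section II that the binding free energy $f$ exists and is deterministic. We also show there that $f>0$ exactly when $u>u_c$, for some $u_c=u_c(H,T)\in[0,\infty)$.

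**Theorem 1.** *Fix $T\ge0$.*

*(i) If $1/2\le H<2/3$, then $u_c=0$ and $f\asymp u^{(2-2H)/(2-3H)}$ as $u\to0$.*

*(ii) If $H=2/3$, then $u_c=0$ and, for small $u$,*

$$\exp(-Cu^{-1/7})\le f\le\exp(-cu^{-1/7}).$$

*(iii) If $2/3<H<1$, then $u_c>0$. Moreover $u_c\asymp(H-2/3)^7$ as $H\downarrow2/3$.*

For $T>0$ let $\langle\cdot\rangle$ be the thermal average with $\phi_0=0$. Following [1], define the retrieval error and the retrieval parameter by

$$q=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\langle(\phi_s-Y_s)^2\rangle\,ds,\qquad m=\frac1{1+q}. \tag{3}$$

**Theorem 2.** *Fix $T>0$ and $1/2\le H<1$. Then $m=0$ for $u<u_c$ and $m>0$ for $u>u_c$. If $H=2/3$, then $\log(1/m)\asymp u^{-1/7}$ as $u\to0$.*

The exponents have a heuristic explanation, which the proofs do not rely on. Following $Y$ at time scale $\ell$ costs elastic energy $\ell^{2H-1}$ and gains contact energy $u\ell^{1-H}$. These balance at $H=2/3$. In that case a small deflection $y\ell^H$ costs $y^2\ell^{1/3}$, and it changes the contact time by a random fraction of order $y^{1/4}$. The best deflection is $y\sim u^{4/7}$. Each dyadic scale therefore multiplies the contact time by $1+cu^{1/7}$, and binding needs about $u^{-1/7}$ scales.

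The closest rigorous work concerns the random walk pinning model. There the quenched and annealed thresholds both vanish in dimensions one and two [2]. Berger and Lacoin [3] found the exponent $2$ in dimension one and also considered the Brownian model. Wetting of self-affine walls was studied numerically in [4]. The value $2/3$ found there comes from bulk disorder, which is absent here. We know of no earlier treatment of (1) for $H>1/2$.

Our upper bound is a chaining argument for local times on curves, a subject opened by Bass and Burdzy [5]. Our lower bound adds triangular deflections scale by scale, as Ding and Wirth [6] and Otto, Palmieri and Wagner [7] do in random field problems. In those problems the gains of different scales add. Here they multiply, because each deflection enlarges the contact set available to the next.

Section II contains general estimates. Sections III and IV prove the upper and lower bounds on $f$. Section V treats $m$, and Section VI discusses the results. Constants $c,C>0$ may change from line to line and depend on $H$ and $T$. For fixed $T$, those in Sections II–IV are uniform in $H\in[2/3,3/4]$.

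## II. Free energy and trial paths

Let $F_t^*=\sup_xF_t(x)$, so that $0\le F_t^*\le ut$. We use Gaussian concentration [11] in the following form. If a functional $\Phi$ of a Gaussian process is $\sigma$-Lipschitz in Cameron–Martin directions, then $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2\sigma^2/2}$.

**Lemma 1.** *(a) If $|x-Y_s|\le D$ for all $s\le t$, then $F_t^*-F_t(x)\le(u+2\sqrt u)\sqrt{tD}$.*

*(b) $\mathbb P(|F_t^*-\mathbb EF_t^*|>\lambda)\le2\exp(-c\lambda^2/(ut^{2H}))$.*

*(c) The limit (2) exists almost surely and in $L^1$, and $f=\inf_t\mathbb EF_t^*/t$.*

*Proof.* Let $T>0$ and $g_0=0$. Apply the Cameron–Martin formula and Hölder's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$. Replacing $B$ by $B+g$ then changes $F_t(x)$ by at most

$$\inf_{\epsilon>0}\,[\epsilon ut+\mathcal E(g)/\epsilon]=2\sqrt{ut\,\mathcal E(g)}. \tag{4}$$

Reflection coupling shows that $F_t(x')$ does not increase as $x'$ moves away from $[\min Y,\max Y]$. For $x'$ in this interval take $g_s=(x'-x)\min(s/D,1)$. Then $x+B+g=x'+B$ after time $D$, which proves (a). Both (a) and (4) extend to $T=0$ by Schilder's theorem.

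For $H>1/2$ the covariance of $\dot Y$ is $H(2H-1)|s-s'|^{2H-2}$. As an operator on $L^2[0,t]$ it has norm at most $Ct^{2H-1}$, and this bound also holds at $H=1/2$. Hence $\mathcal E(g)\le Ct^{2H-1}\|g\|^2$ in the Cameron–Martin norm of $Y$, and (4) gives (b).

The Markov property makes $\mathbb EF_t^*$ subadditive. Now (c) follows from (a), (b), the Borel–Cantelli lemma and monotonicity in $t$. ∎

The Boué–Dupuis formula [10] for bounded functionals of Brownian motion gives

$$F_t(x)=\sup_bE_B\Big[uL\Big(x+B+\int_0^\cdot b_s\,ds\Big)-\frac12\int_0^tb_s^2\,ds\Big],$$

where $b$ is adapted and square integrable. Moving the supremum inside, we get

$$F_t^*\le E_B\sup_\phi\Big[u\int_0^tp_1(\phi_s-X_s)\,ds-\mathcal E(\phi)\Big],\qquad X=Y-B. \tag{5}$$

In the other direction, let $O$ be the stationary solution of $dO=-(T/2a^2)O\,ds+dB$ with law $N(0,a^2)$. Use the path $\psi+O$ and average over $O_0$. For every finite-energy $\psi$ and every $a>0$,

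$$F_t^*\ge u\int_0^tp_{1+a^2}(\psi_s-Y_s)\,ds-\mathcal E(\psi)-\frac{T^2t}{8a^2}. \tag{6}$$

To construct trial paths we separate the scales of $Y$. Fix a smooth nonzero $\chi\ge0$ supported in $[0,1/4]$, and a white noise $W$ on $\mathbb R\times(0,\infty)$. Put

$$G_s^{\ell,\ell'}=c_H\int_\ell^{\ell'}\!\!\int_{\mathbb R}\lambda^{H-1}\chi\Big(\frac{s-v}\lambda\Big)\,W(dv\,d\lambda). \tag{7}$$

These processes are stationary, and they are independent for disjoint ranges of scales. By scaling, for a suitable $c_H$ we may realize $Y_s$ as $\lim_{\ell\to\infty}(G_s^{0,\ell}-G_0^{0,\ell})$. The process $Y^\ell=Y-G^{0,\ell}$ is smooth, and

$$\operatorname{Var}G_s^{0,\ell}\asymp\ell^{2H},\qquad\mathbb E(\dot Y_s^\ell)^2\asymp\ell^{2H-2}.$$

Taking $\psi=Y^\ell$ and $a=\ell^H$ in (6) gives

$$f\ge cu\ell^{-H}-C\ell^{2H-2}\qquad(\ell\ge1). \tag{8}$$

Thus $f>0$ for large $u$. Since $f$ is convex and nondecreasing in $u$, with $0\le f\le u$, the threshold $u_c$ exists. For $H<2/3$ the choice $\ell=(C'/u)^{1/(2-3H)}$ proves the lower bound in Theorem 1(i).

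The annealed model, with $T>0$, is bound for every $u>0$. Indeed, $\mathbb P(\sup_{[0,t]}|Y|\le a)\ge\exp(-Cta^{-1/H})$ for $t\ge a^{1/H}$ [12]. By (6) with $\psi=0$ and Lemma 1(a), for large $a$,

$$\liminf_{t\to\infty}\frac Tt\log\mathbb Ee^{F_t(0)/T}\ge\frac{cu}a-\frac{T^2}{8a^2}-CTa^{-1/H}>0.$$

## III. Weak attraction limit

Set

$$\theta=\frac{1-H}{2H}\quad(H>\tfrac12),\qquad\theta=\frac13\quad(H=\tfrac12).$$

Let $\mathcal F_s$ be generated by $B$ up to time $s$ and by $W$ on $\{v\le s\}$. We first estimate the contacts in one time interval. Estimates of this type are familiar in regularization by noise [8,9].

**Lemma 2.** *Let $I\subset[0,\infty)$ be an interval of length $\tau$, and let $X$ be $Y-B$ or $G^{0,\tau}$. Let $\rho_s,\rho_s'$ be deterministic probability densities, bounded and measurable in $(s,x)$. Then*

$$\mathbb E\big[e^{c|\mathcal A|/\sigma}\mid\mathcal F_{\inf I}\big]\le2$$

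*in each of the following cases.*

*(a) $\mathcal A=\int_I\rho_s(X_s)\,ds$ and $\sigma=\tau^{1-H}$.*

*(b) $\mathcal A=\int_I(\rho_s-\rho_s')(X_s)\,ds$ and $\sigma=\tau^{1-H}y^\theta$, provided that for each $s$ both densities are supported in one interval of length $20y\tau^H$.*

*Proof.* For $h\le\tau$, the law of $X_{s+h}$ given $\mathcal F_s$ is Gaussian with variance at least $ch^{2H}$. This is because the scales $\lambda<h$ in (7) use fresh noise. Its density is at most $Ch^{-H}$, and the derivative of its density is at most $Ch^{-2H}$.

Let $\mathcal A_s$ be the part of the integral after time $s$. Expand its square and condition at the earlier of the two times. In case (b) this gives

$$\mathbb E[\mathcal A_s^2\mid\mathcal F_s]\le C\tau^{2-2H}\int_0^1\min(h^{-H},yh^{-2H})\,dh\le C_1^2\sigma^2.$$

In case (a) keep only $h^{-H}$ in the integral. Since $\mathcal A_s$ is Lipschitz, the bound extends to stopping times by discrete approximation.

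For stopping times $S\le S'$ we therefore have $\mathbb E[|\mathcal A_S-\mathcal A_{S'}|\mid\mathcal F_S]\le2C_1\sigma$. So each further displacement of the running integral by $4C_1\sigma$ occurs with conditional probability at most $1/2$. Hence $|\mathcal A|/\sigma$ has geometric tails. ∎

For $0<w\le1$ define

$$y(\tau)=(w\tau^{2-3H})^{1/(2-\theta)}.$$

Then $\tau^Hy(\tau)$ is proportional to $\tau^\zeta$, where $\zeta=(2-H-\theta H)/(2-\theta)\in(0,1)$. Define $\tau_0\ge1$ by $\tau_0^Hy(\tau_0)=1$.

**Proposition 3.** *There is $\delta_*\in(0,1)$ with the following property. If $K\ge0$ is an integer, $t=2^K\tau_0$ and*

$$\delta:=\sum_{k=0}^Ky(2^k\tau_0)^\theta\le\delta_*, \tag{9}$$

*then $\mathbb EF_t^*\le Cwt^{1-H}$ for all $u\le cw$.*

*Proof.* Let $X=Y-B$. For a finite-energy path $\phi$ put

$$\Lambda=\sup_{R\ge1}R^{-1}\big|\{s\le t:|\phi_s-X_s|\le R\}\big|.$$

Since $\int p_1(\phi_s-X_s)\,ds\le C\Lambda$, by (5) it suffices to prove

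$$\Lambda\le C\mathcal E(\phi)/w+\Xi\quad\text{for all }\phi, \tag{10}$$

where $\Xi\ge0$ does not depend on $\phi$ and $\mathbb E\Xi\le Ct^{1-H}$.

Let $r_k=2^{\zeta k}$, and let $K'$ be the first index with $r_{K'}\ge t^H$. By (9), $K'>K$. For $0\le k\le K'$ put

$$\tau_k=\min(2^k\tau_0,t),\qquad y_k=r_k/\tau_k^H,\qquad\sigma_k=\tau_k^{1-H}y_k^\theta.$$

Then $y_k=y(\tau_k)<1$ for $k\le K$, and

$$\sigma_{k+1}\ge2^{\theta\zeta}\sigma_k,\qquad t^{1-H}\le\sigma_{K'}\le2t^{1-H},\qquad w\sigma_k\le r_k^2/\tau_k. \tag{11}$$

A *$k$-block* is a dyadic subinterval of $[0,t]$ of length $\tau_k$. It is *visited* if $|\phi_s-X_s|\le10r_k$ somewhere in it. A dyadic interval $J$ is *$k$-heavy* if $|J|\le\tau_k$ and $\int_J|\dot\phi|>r_k$. Let $N_k$ count the visited $k$-blocks and $n_k$ the $k$-heavy intervals, and put

$$\Gamma_k=\sum_{j=k}^{K'}(N_j+n_j+1).$$

*Step 1: heavy intervals cost energy.* Let $M$ be the dyadic maximal function of $|\dot\phi|$, and let $v_k=r_k/\tau_k$. On a $k$-heavy interval of length $2^{-i}\tau_k$ we have $M>2^iv_k$. Therefore

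$$n_k\le\sum_{i\ge0}\frac{2^i}{\tau_k}\big|\{M>2^iv_k\}\big|\le\frac2{r_k}\int M\,1_{\{M>v_k\}}.$$

The $v_k$ form two geometric sequences, with ratios $2^{\zeta-1}$ and $2^\zeta$. By (11) and the maximal inequality,

$$w\sum_k\sigma_kn_k\le2\int M\sum_kv_k1_{\{v_k<M\}}\le C\int M^2\le C\mathcal E(\phi). \tag{12}$$

The energy is thus used only once for all scales together.

*Step 2: describing the path.* Starting from the $k$-blocks, bisect $k$-heavy intervals until none remains. On each resulting cell let $\phi^k$ be the value of $\phi$ at the left end, rounded down to $r_k\mathbb Z$. Then $|\phi-\phi^k|\le2r_k$, and the values on adjacent cells differ by $0$ or $\pm r_k$.

The *$k$-record* of $\phi$ consists of the visited $k$-blocks and the restriction of $\phi^k$ to them. We claim that there is a deterministic prefix-free code in which this record has length at most

$$C\Gamma_k+C\log(1+t^{-H}\|X\|_\infty). \tag{13}$$

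Encode an integer $z$ with $C\log(2+|z|)$ bits, and list the following data.

- The number $N_k$, the index of the first visited block, and the gaps $g_i$ between successive indices. The first index costs $C(K'-k+1)$ bits. At most $N_{k+l}$ gaps are at least $2^l$, because ancestors of visited blocks are visited. Hence $\sum_i\log(2+g_i)\le C\Gamma_k$.
- The initial value of $\phi^k/r_k$ in the first visited block. Its modulus is at most $2^{K'-k}t^{-H}\|X\|_\infty+12+n_k$.
- The differences between these initial values in successive visited blocks. They have modulus at most $g_i+n^{(i)}$, where $\sum_in^{(i)}\le n_k$.
- The bisection trees and the jumps inside visited blocks. These cost $C(N_k+n_k)$ bits.

This proves (13).

*Step 3: a bound valid for all paths.* Let $\rho_s^k$ be the uniform density on $[\phi_s^k-3r_k,\phi_s^k+3r_k]$, and let $\Lambda_k=\int_0^t\rho_s^k(X_s)\,ds$. Then

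$$\Lambda\le12\max_k\Lambda_k+t^{1-H},\qquad\Lambda_{K'}\le t^{1-H}. \tag{14}$$

Only visited $k$-blocks contribute to $\Lambda_k-\Lambda_{k+1}$.

For a block $I$, let $\eta_I$ be the maximal deviation of $X$ from its chord on $I$, divided by $|I|^H$. Since $|I|\ge1$, we have $\mathbb E\eta_I\le C$. A deviation from the chord is the integral of $dX$ against a bounded function of mean zero on $I$. Normalized deviations in $k$-blocks at index distance $i$ therefore have covariance $O((1+i)^{2H-4})$, which is summable.

For any $N$ fixed $k$-blocks, $\sum\eta_I$ is thus a supremum of centred Gaussian variables of variance at most $CN$. Concentration gives $\mathbb E\exp\sum\eta_I\le e^{CN}$.

Now fix a possible pair of $k$- and $(k+1)$-records, the first containing $N$ blocks. Apply Lemma 2(b) successively to these blocks, and then the Cauchy–Schwarz inequality. This yields

$$\mathbb E\exp\Big(c\sum_I\Big[\sigma_k^{-1}\Big|\int_I(\rho_s^k-\rho_s^{k+1})(X_s)\,ds\Big|+\eta_I\Big]\Big)\le e^{CN}.$$

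Sum these exponentials over all pairs of records, with weights $e^{-CN}2^{-\text{code length}}$. By Kraft's inequality the sum has expectation at most one. Each term is bounded by the sum. Taking logarithms and using (13), we obtain, for $k<K'$ and simultaneously for all $\phi$,

$$\frac{|\Lambda_k-\Lambda_{k+1}|}{\sigma_k}+\sum_{\text{visited $k$-blocks }I}\eta_I\le C\Gamma_k+\Xi_k. \tag{15}$$

Here $\Xi_k\ge0$ does not depend on $\phi$, and $\mathbb E\Xi_k\le C$. Set $\Xi_{K'}=0$ and

$$\Sigma=\sum_k\sigma_kN_k,\qquad Q=\sum_k\sigma_k(n_k+1+\Xi_k).$$

By (11), $\sum_k\sigma_k\Gamma_k\le C(\Sigma+Q)$. So (14) and (15) give

$$\Lambda\le C(\Sigma+Q). \tag{16}$$

*Step 4: counting visited blocks.* Fix an integer $d\ge2$ and a number $A\ge1$. Let $j=k+d\le K$. Suppose a $j$-block $J$ contains at least three visited $k$-blocks, is not $j$-heavy, and has $\eta_J\le A$.

On $J$, the function $\phi-X$ is within $(A+1)\tau_j^H$ of an affine function. Its modulus is at most $10\tau_j^H$ at two times separated by at least $2^{-d}\tau_j$. Hence $|\phi-X|\le C_{A,d}\tau_j^H$ throughout $J$. The number of such $J$ is therefore at most $C_{A,d}\tau_j^{H-1}\Lambda=C_{A,d}y_j^\theta\Lambda/\sigma_j$.

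Using (15) to count the visited blocks with $\eta_J>A$, we find

$$N_k\le2N_j+2^d\Big[n_j+\frac{C\Gamma_j+\Xi_j}A+C_{A,d}\frac{y_j^\theta\Lambda}{\sigma_j}\Big].$$

For $k>K-d$ we simply have $N_k\le2^d$. Multiply by $\sigma_k$ and sum:

$$\Sigma\le\big(2^{1-d\theta\zeta}+C2^d/A\big)\Sigma+C2^dQ+C_{A,d}\,\delta\Lambda.$$

Choose $d$, and then $A$, so that the first coefficient is at most $1/2$. Then $\Sigma\le CQ+C\delta\Lambda$. If $\delta_*$ is small, (16) gives $\Lambda\le CQ$. Together with (11) and (12), this is (10). ∎

We apply the proposition with $w=u/c$, using $f\le\mathbb EF_t^*/t\le Cwt^{-H}$. The terms of (9) are $(w\tau_k^{2-3H})^\kappa$, where $\kappa=\theta/(2-\theta)$. For $H>1/2$,

$$\frac1\kappa=7+\frac{4(3H-2)}{1-H}.$$

If $H<2/3$, the sum is comparable to its last term. For small $u$ we may take $t\asymp u^{-1/(2-3H)}$, which completes Theorem 1(i).

If $H=2/3$, we may take $K+1=\lfloor\delta_*w^{-1/7}\rfloor$. This gives the upper bound in (ii).

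If $H>2/3$, then (9) holds for every $K$ as soon as $w^\kappa\le\delta_*(1-2^{-(3H-2)\kappa})$. In that case $f=0$. Hence $u_c>0$, and $u_c\ge c(3H-2)^7$ as $H\downarrow2/3$.

## IV. Marginal roughness

**Proposition 4.** *There is a constant $k_0$ such that, for $2/3\le H\le3/4$ and every integer $K>k_0$,*

$$f\ge c\,8^{-K}\big(u-C\,8^{(3H-2)K}K^{-7}\big)_+.$$

This completes Theorem 1. For (ii) take $K=\lceil(2C/u)^{1/7}\rceil$. For (iii) take $K=\lceil1/(3H-2)\rceil$, which gives $u_c\le C(3H-2)^7$.

To prove the proposition we reveal $Y$ from large to small scales. The scale notation of Section III is discarded. Put

$$\ell_k=2^{3K-k},\qquad R_k=\ell_k^H,\qquad G^k=G^{\ell_k,\ell_{k-1}}.$$

For $k>k_0$ we shall choose integers $d_k$, and we set

$$\tau_k=2^{d_k}\ell_k,\qquad v_k=R_k/\tau_k,\qquad\delta_k=2^{-d_k(1-H)/2}.$$

For now we assume only that, for a large constant $d_*$,

$$d_*\le d_k\le k,\qquad v_i\le2^{1-(k-i)/8}v_k\quad(k_0<i\le k). \tag{17}$$

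The constants in Lemmas 5 and 6, including $d_*$, do not depend on $k_0$, on $K$, or on the choice of the $d_k$.

Define probability densities backwards in $k$ by

$$\pi_K=p_{R_K^2}*\operatorname{law}(G_0^{0,\ell_K}),\qquad\pi_{k-1}=\pi_k*\operatorname{law}(G_0^k)*\operatorname{Unif}[-R_k,R_k].$$

The last factor is omitted when $k\le k_0$. It anticipates the deflections, so that a deflection of random sign will cause no loss on average.

The density $\hat\pi_k(x)=R_k\pi_k(R_kx)$ is a mixture of Gaussians with bounded centres and variance of order one. Hence, for some constant $x_*$,

$$ce^{-Cx^2}\le\hat\pi_k(x)\le Ce^{-cx^2}\quad(x\in\mathbb R),\qquad\hat\pi_k''(x)\ge ce^{-Cx^2}\quad(x\ge x_*). \tag{18}$$

We construct processes $z^0=0$ and $z^k=z^{k-1}-G^k+\xi^k$, with $\xi^k=0$ for $k\le k_0$. For $k_0<k\le K$, divide $\mathbb R$ into blocks of length $\tau_k$, with an independent uniform shift. Let $h_I$ be the tent function of height one on a block $I$, and put

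$$M_I^\pm=\int_I\pi_k\big(z_s^{k-1}-G_s^k\pm R_kh_I(s)\big)\,ds.$$

Call $I$ *active* if $\inf_I|z^{k-1}|\le\tau_k^H$. On an active block let $\xi^k=\pm R_kh_I$, with the sign that maximizes $M_I^\pm$ (plus in case of a tie). On other blocks let $\xi^k=0$.

The processes $z^k$ are stationary. Let $\mathcal G_k$ be generated by the $G^i$ and the shifts with $i\le k$, and put

$$\mu_k=\mathbb E\,\pi_k(z_0^k).$$

Then $\mu_0=\dots=\mu_{k_0}\asymp1/R_0$.

The variables

$$\omega_i=2+R_i^{-1}\sup_{|s|\le\ell_i}\big(|G_s^i|+\ell_i|\dot G_s^i|\big)$$

are independent and identically distributed, with Gaussian tails. We have $|z_0^i-z_0^{i-1}|\le\omega_iR_i$. The oscillation of $z^j$ on $[0,\ell_j]$ is at most $S_jR_j$, where

$$S_j=\sum_{1\le i\le j}2^{-(1-H)(j-i)}\omega_i.$$

**Lemma 5.** *Suppose $\mu_0\le\dots\le\mu_{k-1}=:\mu$. For $j<k$ and $a\ge1$,*

$$\mathbb E\big[1+S_j^2;\ |z_0^j|\le aR_j\big]\le C\mu aR_j.$$

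*Proof.* Let $D<\infty$ be the supremum of $R^{-1}\mathbb P(|z_0^j|\le R)$ over $j<k$ and $R\ge R_j$. The variables

$$U_i=2+\sum_{l>i}2^{-H(l-i)}\omega_l$$

have uniform Gaussian tails, and $U_i$ is independent of $\mathcal G_i$.

For $R\ge R_0$ the ratio defining $D$ is at most $C\mu$. Otherwise choose $i\le j$ with $R_i\le R<2R_i$. Then $|z_0^j|\le R$ implies $|z_0^i|\le U_iR_i$. By (18), for any $A$,

$$\mathbb P(|z_0^j|\le R)\le C_A\mu R_i+DR_i\,\mathbb E[U_i;U_i>A].$$

Taking $A$ large gives $D\le C\mu$.

Next let $1\le i\le j$ and $n=j-i+1$. The event $|z_0^j|\le aR_j$ implies $|z_0^{i-1}|\le(a+U_{i-1})R_{i-1}$, and $R_{i-1}\le2^nR_j$. Therefore

$$\mathbb E[\omega_i^2;|z_0^j|\le aR_j]\le n^2DaR_j+2^nDR_j\,\mathbb E[\omega_i^2(a+U_{i-1});\omega_i>n]\le Cn^2\mu aR_j.$$

Minkowski's inequality finishes the proof. ∎

**Lemma 6.** *Let $k_0<k\le K$ and $\mu_0\le\dots\le\mu_{k-1}=\mu$. The block of step $k$ containing a given time is active with probability at most $C\mu\tau_k^H$, and*

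$$\mu_k\ge(1+c_*\delta_k)\mu.$$

*Proof.* Write $j=k-d_k$, $\tau=\tau_k=\ell_j$ and $n=\delta_k^{-2}=(\tau/\ell_k)^{1-H}$. By stationarity and independence of the shift, we may work with the block $I=[0,\tau]$.

*Step 1: activity.* On $I$ write $z^{k-1}=z^j-\tilde G+\tilde\xi$, where the tildes denote sums over $j<i<k$. We have $|\tilde\xi|\le CR_j$. By (17), the oscillation of $\tilde\xi$ on $I$ is at most $CR_k$. Also $\sup_I|\tilde G|/R_j$ has uniform Gaussian tails. Thus

$$\mathbb P(I\text{ active}\mid\mathcal G_j)\le Ce^{-cZ^2},\qquad Z=\inf_I|z^j|/R_j\ge|z_0^j|/R_j-S_j.$$

Splitting according to the dyadic size of $S_j$, Lemma 5 gives $\mathbb P(Z\le a)\le C\mu aR_j$ for $a\ge1$. Hence

$$\mathbb E\big[\mathbb P(I\text{ active}\mid\mathcal G_j)^{1/2}\big]\le C\mu R_j. \tag{19}$$

This implies the first assertion.

*Step 2: the number of contacts.* By (18) and Lemma 5, the event that $|z_0^{k-1}|>aR_{k-1}$ or $S_{k-1}>a$ contributes at most $C\mu/a^2$ to $\mu$. Fix $a$ so that this is at most $\mu/2$. The complementary event then has probability at least $c\mu R_k$.

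Divide the middle half of $I$ into cells of length $\ell_k$. Call a cell *good* if $|z^{k-1}|\le2aR_{k-1}$ throughout it, and let $\nu$ count the good cells. Stationarity gives

$$\mathbb E\nu\ge c\mu R_k\tau/\ell_k=cn\mu R_j. \tag{20}$$

If $d_*$ is large, $\nu>0$ implies that $I$ is active.

For an upper bound on $\nu$, let $X=G^{0,\tau}$. This process is independent of $\mathcal G_j$. Moreover $X-\tilde G$ is independent of $\mathcal G_{k-1}$ and has variance at most $CR_k^2$. The bounds on $\tilde\xi$ therefore imply

$$\nu\ell_k\le2\,\mathbb E[\Theta\mid\mathcal G_{k-1}],\qquad\Theta=\sup_{|x|\le CR_j}\big|\{s\in I:|z_s^j+x-X_s|\le CR_k\}\big|.$$

Condition on $\mathcal G_j$. For $i\ge0$, $\varrho_i=2^{-i}R_j$ and $x\in\varrho_i\mathbb Z$ with $|x|\le C'R_j$, put

$$\lambda_i(x)=(2\varrho_i)^{-1}\big|\{s\in I:|z_s^j+x-X_s|\le\varrho_i\}\big|.$$

By Lemma 2, $\lambda_0(x)$ has exponential tails on the scale $\tau^{1-H}$. Link each point of level $i+1$ to a nearest point of level $i$. The $O(2^i)$ corresponding differences have exponential tails on the scale $\tau^{1-H}2^{-i\theta}$. The conditional $L^4$ norm of $\sup_{i,x}\lambda_i(x)$ is thus at most

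$$C\tau^{1-H}\sum_{i\ge0}(1+i)2^{-i\theta}\le C\tau^{1-H}.$$

Since $\Theta\le CR_k\sup_{i,x}\lambda_i(x)$, we get $\mathbb E[\nu^4\mid\mathcal G_j]\le Cn^4$. The conditional Cauchy–Schwarz inequality and (19) give $\mathbb E\nu^2\le Cn^2\mu R_j$. By Hölder's inequality and (20),

$$\mathbb E\sqrt\nu\ge\frac{(\mathbb E\nu)^{3/2}}{(\mathbb E\nu^2)^{1/2}}\ge c\sqrt n\,\mu R_j. \tag{21}$$

*Step 3: the gain from choosing the sign.* Let $\Delta=M_I^+-M_I^-$. We claim that

$$\mathbb E\big[|\Delta|\mid\mathcal G_{k-1}\big]\ge c\,(\ell_k/R_k)\sqrt\nu. \tag{22}$$

Condition on $\mathcal G_{k-1}$ and rescale so that $\ell_k=R_k=1$. For a good cell $J=[s_J,s_J+1]$ let $\gamma_J=\sqrt2\,W([s_J,s_J+\frac12]\times[1,2])$. These are independent standard Gaussian variables. By (7),

$$G_s^k=G_s^\perp+\sum_J\gamma_J\,e(s-s_J).$$

Here $G^\perp$ is independent of the $\gamma_J$, the function $e$ is supported in $[0,1]$, $0\le e\le C$, and $\int e\ge c$.

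Given $G^\perp$, the variable $\Delta$ is a constant plus $\sum_J\Delta_J(\gamma_J)$. With $x_s=z_s^{k-1}-G_s^k$,

$$\Delta_J'(\gamma_J)=-\int_Je(s-s_J)\big[\hat\pi_k'(x_s+h_I(s))-\hat\pi_k'(x_s-h_I(s))\big]\,ds.$$

Adding a constant to the noise on $[s_J-1,s_J+1]\times[1,2]$ shifts $G^k$ by a constant on $J$. By the Cameron–Martin formula, with probability at least $c$ we therefore have $x_*+1\le x_s\le C$ throughout $J$ and $|\gamma_J|\le C$. On this event $\Delta_J'\le-c$ on $[\gamma_J-2,\gamma_J]$, by (18) and $h_I\ge1/2$.

Let $\gamma_J'$ be independent copies, and put $D_J=\Delta_J(\gamma_J)-\Delta_J(\gamma_J')$. We have shown that $\mathbb E|D_J|\ge c$. Given $G^\perp$, the $D_J$ are independent and symmetric. Khintchine's inequality gives

$$2\,\mathbb E|\Delta|\ge\mathbb E\Big|\sum_JD_J\Big|\ge c\,\mathbb E\Big(\sum_JD_J^2\Big)^{1/2}\ge c\sqrt\nu,$$

which is (22).

*Step 4: the balance.* For a uniform time in $I$ and a fair sign, $\pm h_I(s)$ is uniform on $[-1,1]$. The definition of $\pi_{k-1}$ thus gives exactly $\frac12\mathbb E(M_I^++M_I^-)=\tau\mu$. Discarding the contribution of an inactive block, we find

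$$\tau\mu_k\ge\tau\mu+\tfrac12\mathbb E[|\Delta|;I\text{ active}]-\tfrac12\mathbb E[M_I^++M_I^-;I\text{ inactive}].$$

By (21) and (22), the second term is at least $c\tau\mu n^{-1/2}=c\tau\mu\delta_k$. On an inactive block $|z^{k-1}|>R_j$. By (18) and Lemma 5, the subtracted term is at most $C\tau\mu\exp(-c4^{Hd_k})$. For large $d_*$ this is less than half of the gain. ∎

*Proof of Proposition 4.* Let $d_k$ be the largest integer for which $c_*\delta_k\ge9/k$. Then $\delta_k\le C/k$, and $d_k-d_i\le1+8\log_2(k/i)$ for $i\le k$. Since

$$v_i/v_k=2^{-(1-H)(k-i)+d_k-d_i},$$

condition (17) holds if $k_0$ is large. We may also assume that $1+9/k\ge(k/(k-1))^8$ for $k>k_0$. By induction, Lemma 6 shows that $\mu_k/k^8$ is nondecreasing for $k_0\le k\le K$. Hence

$$\mu_0+\sum_{k_0<k\le K}\delta_k^8\mu_k\le CK^{-7}\mu_K. \tag{23}$$

Use (6) with

$$\psi=Y^{\ell_0}+\sum_{k\le K}\xi^k,\qquad 1+a^2=R_K^2.$$

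Since $\psi-Y=z^K-G^{0,\ell_K}$, the mean contact energy per unit time is exactly $u\mu_K$.

The slopes $v_k$ grow geometrically by (17). Lemma 6 therefore gives

$$\mathbb E\dot\psi_s^2\le C\ell_0^{2H-2}+C\sum_{k_0<k\le K}v_k^2\tau_k^H\mu_k.$$

Because $H\ge2/3$,

$$v_k^2\tau_k^H=\ell_k^{3H-2}2^{-(2-H)d_k}\le\ell_0^{3H-2}\delta_k^8.$$

The thermal term in (6) is at most $C2^{-4HK}\le C\ell_0^{2H-2}$ per unit time, and $\ell_0^{2H-2}\le C\ell_0^{3H-2}\mu_0$. By (23),

$$f\ge\mu_K\big(u-C\ell_0^{3H-2}K^{-7}\big).$$

Finally, $\ell_0=8^K$, $\mu_K\ge\mu_0\ge c8^{-K}$ and $f\ge0$. ∎

## V. Retrieval parameter

In this section $T>0$.

**Lower bound on $q$.** We use Föllmer's representation [13]. Under a measure with bounded positive density with respect to Wiener measure, the path is a Brownian motion plus an adapted drift whose mean action equals the relative entropy. Thus, under the thermal measure, $\phi=B+\int b$ and

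$$\frac12\Big\langle\int_0^tb_s^2\,ds\Big\rangle=u\langle L\rangle-F_t(0).$$

By convexity in $u$, for every $u'>u$,

$$e_*:=\limsup_{t\to\infty}\frac1{2t}\,\mathbb E\Big\langle\int_0^tb_s^2\,ds\Big\rangle\le\frac u{u'-u}\,f(u').$$

For each $Y$ the process $B$ is a Brownian motion, so it is independent of $Y$. Take increments of length $\ell$ in $Y-B=\int b-(\phi-Y)$, square them, and average. We obtain

$$\ell^{2H}+T\ell\le4e_*\ell^2+8q\qquad(\ell>0). \tag{24}$$

If $u<u_c$, then $e_*=0$, and so $q=\infty$. Taking $u'=2u$ and optimizing in $\ell$ gives, in general,

$$q\ge c\,f(2u)^{-H/(1-H)}. \tag{25}$$

**Upper bound on $q$.** Suppose that $f>0$ and $u\le u_1$. Constants may now depend on $u_1$. Put $\epsilon=c_1f\le1/4$, with $c_1$ small. We prove that

$$q\le C\epsilon^{-C}. \tag{26}$$

Let $R\ge1$ be the smallest number with $up_1(R)\le\epsilon f/8$. A *contact* is a time in $[0,t]$ at which $|\phi-Y|\le R$. Time $0$ is a contact.

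Fix a noninteger $s\in(0,t)$. Let $a$ be the largest integer below $s$ with a contact in $[a-1,a]$. Let $b$ be the smallest integer in $(s,t)$ with a contact in $[b,b+1]$, or $\lceil t\rceil$ if there is none. Write $A_{a,b}$ for the event that these integers take given values, and put $n=b-a$. At most $n$ pairs correspond to each $n$.

For a given pair, let $\alpha$ be the first contact in $[a-1,a]$ and $\beta$ the last contact in $[b,b+1]$. We use the strong Markov property from both ends [14]. Given the path outside $(\alpha,\beta)$, the path inside is a Brownian bridge with density

$$\exp\Big(\frac uT\int_\alpha^\beta p_1(\phi_v-Y_v)\,dv-\frac\Phi T\Big),$$

where $\Phi\ge0$ is the normalization. If $b=\lceil t\rceil$, we instead take $\beta=t$ and leave this end free. The density is at most $e^{u(n+2)/T}$, so Gaussian tails give

$$\mathbb E\langle(\phi_s-Y_s)^4;A_{a,b}\rangle\le C(n+R)^4. \tag{27}$$

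Now let $n\ge C\epsilon^{-4}$. Put $h=\epsilon n$ and $D=\epsilon^3n\ge R$. Write $F^*_{[a,a+h]}$ for $F^*$ computed on the indicated interval. By Lemma 1(b,c) and Gaussian tails, outside an event of probability $C\exp(-c\epsilon^6n^{2-2H})$ we have

$$F^*_{[a,a+h]}\ge fh/2,\qquad\operatorname{osc}_{[(a-1)_+,\,b+1]}Y\le D.$$

Assume these two inequalities. We bound $\Phi$ from below by keeping only the attraction on $[\alpha,a+h]$.

First consider a free end. Requiring $|\phi_a-\phi_\alpha|\le1$ and applying Lemma 1(a), we see that the free energy on this interval is at least $fh/2-C\sqrt{hD}-C$. Paths with $|\phi_{a+h}-\phi_\alpha|>Ch$ contribute at most half of the corresponding partition function. On the remaining paths, the density of the bridge with respect to free motion is at least $\exp(-Ch^2/n)$.

In either case, therefore,

$$\Phi\ge fh/2-C\sqrt{hD}-Ch^2/n-C\ge\epsilon n(f/2-C\epsilon)-C\ge\epsilon fn/4,$$

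provided $c_1$ is small. On $A_{a,b}$ the contact energy in $[\alpha,\beta]$ is at most $3u+\epsilon fn/8$. It follows that

$$\mathbb E\langle1_{A_{a,b}}\rangle\le C\exp(-c\epsilon^6n^{2-2H})\qquad(n\ge C\epsilon^{-4}).$$

Combine this with (27) by the Cauchy–Schwarz inequality, and sum over the pairs. The result is $\mathbb E\langle(\phi_s-Y_s)^2\rangle\le C\epsilon^{-C}$, uniformly in $s$ and $t$. This proves (26).

Theorem 2 follows from (24)–(26) and Theorem 1(ii). ∎

**The Brownian case.** For $H=1/2$ the dependence on temperature can be made explicit. Here $Y-B$ is a Brownian motion of variance $1+T$. Rescaling time in (5) gives

$$f(u,T)\le(1+T)^2f\big(u/(1+T)^2,0\big).$$

For a lower bound use (6) with $\psi=Y^\ell$, $a=(1+T)\sqrt\ell$ and $\ell=C(1+T)^2/u^2$. Together with Theorem 1(i) at zero temperature and (24), these bounds give, for $u\le c(1+T)^2$,

$$f\asymp\frac{u^2}{(1+T)^2},\qquad q\ge c\,\frac{(1+T)^4}{u^2}, \tag{28}$$

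with absolute constants. The first relation confirms the order of magnitude of the replica free energy in [1]. The second shows that, with our boundary conditions, the estimate $q\sim T^2(1+T)^2/u^2$ of [1, Eq. (69)] is too small at low temperature. The elasticity of the string leaves an error that cooling does not remove.

## VI. Discussion

For a fractional Brownian stored trajectory and a Gaussian well, at any fixed temperature and for small $u$, we have found

$$f=\begin{cases}\Theta\big(u^{(2-2H)/(2-3H)}\big),&1/2\le H<2/3,\\[2pt]\exp\big(-\Theta(u^{-1/7})\big),&H=2/3,\\[2pt]0,&2/3<H<1,\end{cases}$$

where $\Theta$ denotes equality up to constant factors. The transition for $H>2/3$ survives at $T=0$ and is absent from the annealed model. It is produced by the competition between elasticity and the quenched shape of the trajectory.

Both sevenths agree with the heuristic flow $dg/d\log\ell=(2-3H)g+cg^{8/7}$ for the effective coupling $g$ near $H=2/3$. Sections III and IV establish the two consequences of this flow stated in Theorem 1(ii) and (iii), up to constants.

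We have not determined how $f$ vanishes at a positive threshold, nor the value of $m$ at $u=u_c>0$. It would also be interesting to store the ground state of a directed polymer in a random potential, since its wandering exponent is exactly the marginal value $2/3$. Our proofs use the Gaussian decomposition (7) and do not cover that case.
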